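\documentclass[onecolumn,prl]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1:}}

\begin{document}

\title{Almost sure and mean square synchronization exponents coincide on large random regular networks of high fixed degree with continuous link noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Conditions for synchronization over uncertain links are usually stated in mean square. Their failure need not be visible in any observed trajectory, because rare events can dominate a second moment. We study the almost sure behaviour of large networks of identical scalar maps without additive noise, whose link weights fluctuate independently with a bounded density and a finite fourth moment. On random $d$-regular networks with statistically identical links, the almost sure and the mean square transverse Lyapunov exponents converge to the same limit as the network grows. This holds for every fixed $d$ above a constant that depends only on the standardized law of the fluctuations, at every gain and noise intensity, and along any ergodic synchronous motion. If that motion is stable without link noise, the mean square threshold is therefore the true one: above it, a large nonlinear network settles on the motion with probability zero. For linear agents the threshold is an explicit integral. For nominally stable networks with many weak links and asymptotically equal node strengths, the common threshold is given by the master stability function at one complex point. In contrast, for stable linear agents on nearest neighbour rings of fixed degree with Gaussian links, the two thresholds stay apart.
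\end{abstract}

\maketitle

Synchronization in a network with fixed links is well understood at the linear level. One evaluates the master stability function at the Laplacian eigenvalues, and the signs decide whether perturbations grow \cite{PC}. In power, sensor and biological networks the links also fluctuate, and one wants to know how much fluctuation a large network can bear.

Diwadkar and Vaidya \cite{DV} studied this question for scalar nonlinear agents with uncertain link weights. They found a sufficient condition for mean square synchronization that does not depend on the network size, and used the resulting margin to compare topologies. Related sufficient conditions appear in \cite{DV2,LC}. For linear dynamics, exact mean square tests follow from stochastic small gain theorems \cite{Elia,BF}, and second moments on lattices are analysed in \cite{ABMS}. Porfiri developed a mean square master stability function for chaotic maps \cite{Porfiri}.

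Even an exact mean square test does not establish a limitation on the trajectories. The second moment of the error can diverge while the error tends to zero with probability one, and random coupling can even promote synchronization \cite{Zhou}. Trajectories are governed by the Lyapunov exponent of a product of random matrices \cite{LAJ}, which is rarely computable. It is known for dense matrices with independent Gaussian entries \cite{CN}. For sparse matrices whose graph is redrawn at every step, it has been derived from a polymer model in which paths never meet again \cite{CD}, and that model has a phase governed by the second moment \cite{DES}. For nonnegative matrices on lattices, typical and mean growth are compared in \cite{Yoshida}. In the model of \cite{DV} the graph is fixed, paths meet repeatedly, their contributions can cancel, and the diagonal carries as much noise as the rest of the matrix. We know of no earlier evaluation of the exponent in this setting.

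Our main result evaluates it on large random regular networks of sufficiently high fixed degree, and shows that it equals the mean square exponent. There is no weak noise or fast switching assumption. We then treat networks of growing degree, draw the consequences for the nonlinear dynamics, and show that the equality fails on rings.

Three ideas in the proofs come from elsewhere. Moments of order slightly above one are a classical tool for random cascades \cite{KP}. Uniform smoothness was applied to matrix products in \cite{HNTW}. The argument for rings adapts the change of measure used for directed polymers in \cite{Lacoin}.

\section{Results}

\subsection{Synchronization Exponents of Networks with Uncertain Links}

We take the model of \cite{DV} without additive noise, and absorb the coupling gain into the weights. On a simple graph with $N$ nodes,
\begin{equation}\label{net}
x_{t+1}=\tilde f(x_t)-\sum_e(\mu_e+\sigma_e\eta_{e,t})\,b_eb_e^\top x_t .
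\end{equation}
Here $\tilde f$ applies a map $f:\R\to\R$ to each coordinate, $\mu_e,\sigma_e\ge0$, and $b_e$ has entries $1$ and $-1$ at the ends of the link $e$ and zeros elsewhere. Unless stated otherwise, we assume the following.
\begin{itemize}
\item The derivative $f'$ is bounded and uniformly continuous.
\item The $\eta_{e,t}$ are independent copies of a variable $\eta$ with mean $0$, variance $1$, a bounded density and a finite fourth moment.
\item The links with $\sigma_e>0$ connect all the nodes.
\end{itemize}
The nominal Laplacian is $\cL=\sum_e\mu_eb_eb_e^\top$, and the unweighted one is $L=\sum_eb_eb_e^\top$. The links are \emph{identical} if $\mu_e=g>0$ and $\sigma_e=\sigma>0$ for all $e$.

A synchronous motion is an orbit $s_{t+1}=f(s_t)$ with $s_0$ drawn from an ergodic invariant probability measure $m$, independently of the links. It may be stationary, periodic or chaotic. Put $c_t=f'(s_t)$. Transverse perturbations lie in $H=\one^\perp$ and obey
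\[
z_{t+1}=M_tz_t,\qquad M_t=A_t-\sum_e\sigma_e\eta_{e,t}b_eb_e^\top,\qquad A_t=c_tI-\cL .
\]
Write $\Phi_{s,t}=M_{t-1}\cdots M_s$ and $A_{s,t}=A_{t-1}\cdots A_s$. The symbol $E$ denotes expectation over the links only.

\head{Almost Sure and Mean Square Exponents} Define
\[
\chi=\lim_{t\to\infty}\frac1t\log\|\Phi_{0,t}|_H\|,\qquad
\chi_2=\lim_{t\to\infty}\frac1{2t}\log\max_{z\in H,\ \|z\|=1}E\|\Phi_{0,t}z\|^2 .
\]
By the subadditive ergodic theorem both limits exist and are almost surely constant. Jensen's inequality gives $\chi\le\chi_2$. Time tends to infinity here on a fixed finite network, so every rare configuration of the links eventually occurs.

\head{Nominal Stability} The master stability function is
\[
\Lambda(w)=\int\log|f'(x)-w|\,dm(x),\qquad w\in\mathbb C .
\]
We consider sequences of networks $G_n$ with $f$, $m$ and the law of $\eta$ fixed. Let $\Sigma\subset\R$ be a compact set such that the largest distance from an eigenvalue of $\cL|_H$ to $\Sigma$ tends to zero. The sequence is \emph{nominally stable} if $\max_\Sigma\Lambda<0$.

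\subsection{Exact Threshold in Sparse Networks}

For $d\ge3$, let $J=[d-2\sqrt{d-1},\,d+2\sqrt{d-1}]$. For a continuous function $P$ on $J$, set
\begin{equation}\label{Tc}
\langle P\rangle=\frac1\pi\int_JP(\lambda)\frac{\sqrt{4(d-1)-(\lambda-d)^2}}{2d-\lambda}\,d\lambda,\qquad
(\cT_cP)(\lambda)=(c-g\lambda)^2P(\lambda)+\sigma^2\lambda\langle P\rangle .
\end{equation}
The Kesten--McKay law \cite{McKay} gives $\langle P\rangle=b_e^\top P(L)b_e$ on the infinite $d$-regular tree. In particular $\langle1\rangle=2$ and $\langle1/\lambda\rangle=2/d$. The positive operators $\cT_c$ propagate second moments on that tree. Define
\begin{equation}\label{Z}
Z_{s,t}=\max_J\,\cT_{c_s}\cdots\cT_{c_{t-1}}1,\qquad \Lambda_d=\lim_{T\to\infty}\frac1{2T}\log Z_{0,T}.
\end{equation}

\head{Result 1 (Sparse Networks)} \emph{There is a number $d_0$, depending only on the law of $\eta$, with the following property. Fix $d\ge d_0$, $g>0$ and $\sigma>0$. Let $G_n$ be $d$-regular networks with identical links. Suppose that for each $R$, when $n$ is large, every ball of radius $R$ in $G_n$ contains at most one cycle. Then, with $\Lambda_*=\Lambda_d$,
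\begin{equation}\label{main}
\Lambda_*\le\liminf_{n\to\infty}\chi\le\limsup_{n\to\infty}\chi_2\le\max\Big\{\Lambda_*,\ \max_\Sigma\Lambda\Big\}.
\end{equation}
The lower bound also holds for the almost sure growth rate of each nonzero $z_0\in H$. For uniformly random $d$-regular graphs,
\[
\chi\to\Lambda_d\quad\text{and}\quad\chi_2\to\Lambda_d\qquad\text{in probability as }N\to\infty .
\]
If the girth of $G_n$ tends to infinity, one can take $d_0=150$ for Gaussian $\eta$, and $d_0=1000$ whenever $E\eta^4\le3$.}

\head{Exact Synchronization Margin} \emph{In Result 1, suppose that the sequence is nominally stable with $\Sigma\supseteq gJ$. Then $\Lambda_d$, as a function of $\sigma$, has a unique zero $\sigma_c$. For all large $n$, we have $\chi\le\chi_2<0$ if $\sigma<\sigma_c$, and $0<\chi\le\chi_2$ if $\sigma>\sigma_c$. If the slope is constant, $c_t=a$, then}
\begin{equation}\label{sc}
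\sigma_c^{-2}=\Big\langle\frac{\lambda}{1-(a-g\lambda)^2}\Big\rangle .
\end{equation}

For linear agents and identical links, the margin of \cite{DV} is the function $1-2\sigma^2\lambda/(1-(a-g\lambda)^2)$ evaluated at an extreme eigenvalue of $L$. By \eqref{sc}, the true margin $1-\sigma^2/\sigma_c^2$ is the average of the same function under $\frac12\langle\cdot\rangle$. When this average is negative, almost every trajectory of a large network that starts out of synchrony diverges.

\subsection{Networks with Many Neighbours}

When the degree grows, the local structure of the graph is no longer needed.

\head{Result 2 (Many Neighbours)} \emph{Suppose that $\max_e(\mu_e+\sigma_e)\to0$, and that
\[
\sum_{e\ni i}\mu_e\to\bar\mu,\qquad \sum_{e\ni i}\sigma_e^2\to\bar\sigma^2>0
\]
uniformly over the nodes $i$. Then \eqref{main}, including the statement for each nonzero $z_0$, holds with}
\[
\Lambda_*=\Lambda\big(\bar\mu+\mathrm i\sqrt2\,\bar\sigma\big)=\frac12\int\log\big[(f'-\bar\mu)^2+2\bar\sigma^2\big]\,dm .
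\]

In a nominally stable network of this kind, link uncertainty thus acts as one additional complex eigenvalue. No relation between degree and size is required. With suitably scaled weights, the hypotheses cover nearest neighbour networks with $d\to\infty$, and Erd\H{o}s--R\'enyi and Small-World networks with mean degree $d\gg\log N$. For identical links and constant slope $a$, the limiting condition reads $(a-gd)^2+2\sigma^2d<1$. In this regime, the harm done by too many neighbours, which \cite{DV} inferred from a sufficient condition and from simulations, occurs with probability one.

\subsection{Consequences for the Nonlinear Dynamics}

Let $\bar x_t$ be the average of the coordinates of $x_t$ in \eqref{net}.

\head{Result 3 (Nonlinear Network)} \emph{Assume the hypotheses of Result 1 or Result 2. For all large $n$, the following hold.}
\begin{itemize}
\item[(i)] \emph{Let $\Lambda_*>0$, and let $x_0$ be any nonsynchronous state. The event that $x_t-\bar x_t\one\to0$ and that the empirical distribution of $(\bar x_t)$ converges weakly to $m$ has probability zero.}
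\item[(ii)] \emph{Let $\Lambda_*<0$, let the sequence be nominally stable, and let $m$ be carried by a periodic orbit with $\Lambda(0)<0$. Then the probability that $x_t-s_t\one\to0$ tends to one as $x_0\to s_0\one$.}
\end{itemize}

On well connected networks we also obtain a global criterion for the class of agents in \cite{DV}. This class consists of the maps $f(x)=ax-\phi(x)$, where $\phi(0)=0$ and $\phi$ is nondecreasing with Lipschitz constant $2/\delta$. Differentiability is not needed here.

\head{Global Criterion} \emph{In Result 2, suppose that the links of each $G_n$ are identical and that $\Sigma=\{\bar\mu\}$ with $\bar\mu>0$. Put
\[
\beta_*=\big(|a-\delta^{-1}-\bar\mu|+\delta^{-1}\big)^2+2\bar\sigma^2 .
\]
Let $n$ be large. If $\beta_*<1$, every agent of the class synchronizes from every initial state, in mean square and almost surely. If $\beta_*>1$, some agent of the class has an error that grows exponentially, almost surely, from every nonsynchronous state.}

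\subsection{Nearest Neighbour Networks of Fixed Degree}

Large size alone does not make the two exponents agree.

\head{Result 4 (Rings)} \emph{Consider rings in which each node is joined to $k$ neighbours on either side, with $k$ fixed and identical Gaussian links. Let $f(x)=ax$, and suppose that $\|aI-gL\|<1$ on the corresponding infinite chain. There are $0<\sigma_1<\sigma_2$ such that, for every $\sigma\in(\sigma_1,\sigma_2)$,}
\[
\limsup_{N\to\infty}\chi<0<\liminf_{N\to\infty}\chi_2 .
\]

\section{Discussion}

The difference between the two exponents reflects a competition. Each passage through an uncertain link multiplies the error by a random factor, which favours rare events. The same passage also divides the error among the adjacent links, which favours averaging. On a tree of high degree, averaging prevails whatever the nominal dynamics do between passages. On a ring of fixed degree the divided parts keep meeting, and a gap remains. In the networks of Results 1 and 2, an exact second moment calculation therefore gives the real limit on tolerable uncertainty. On such rings it can be conservative.

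Several cases are not settled here. They include degrees $3\le d<d_0$, networks with hubs, and on--off links, which have no density. When the two ends of \eqref{main} differ, we do not determine $\chi$. For chaotic motion, our stability statement concerns the linearization, whereas the instability statement concerns the nonlinear network itself.

\section{Methods}

Constants $C,c>0$ may change from line to line. They may depend on the fixed parameters and on $\|f'\|_\infty$, but not on $n$, on the horizon $T$, or on the slopes $|c_t|\le\|f'\|_\infty$. A \emph{layer} is the family $(\eta_{e,t})_e$ at one time $t$. On $H$ we use the second norm
\[
|z|^2=z^\top Qz,\qquad Q=\sum_e\sigma_e^2b_eb_e^\top .
\]
We quote three inequalities.
\begin{itemize}
\item[(F1)] If independent variables $\eta_j$ have densities bounded by $K$ and $\sum a_j^2=1$, then $\sum a_j\eta_j$ has density at most $\sqrt2K$ \cite{RV}.
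\item[(F2)] If $q\ge2$ and $E[Y|X]=0$, then $\|X+Y\|_q^2\le\|X\|_q^2+(q-1)\|Y\|_q^2$ \cite{Rio}. By induction on the number of variables, every multilinear polynomial in independent copies of $\eta$ satisfies
\[
\Big\|\sum_Sa_S\prod_{j\in S}\eta_j\Big\|_q^2\le\sum_S\kappa^{|S|}a_S^2,\qquad \kappa=(q-1)\|\eta\|_q^2 .
\]
For Gaussian $\eta$ this holds with $\kappa=q-1$ \cite{Nelson}.
\item[(F3)] Martingale differences satisfy $E|\sum\Delta_j|^p\le2\sum E|\Delta_j|^p$ for $1\le p\le2$ \cite{BE}.
\end{itemize}

\head{Lemma 1 (Cancellation Bound)} \emph{Let $Y\not\equiv0$ be a Euclidean vector that is a function of $k\ge1$ layers and is affine in each of them. Then}
\[
E\|Y\|^{-1/2}\le C^k(E\|Y\|^2)^{-1/4},\qquad \Big\|\log\frac{\|Y\|^2}{E\|Y\|^2}\Big\|_2\le Ck .
\]

\emph{Proof.} First let $Y=a_0+\sum a_j\eta_j$ be scalar, with variance $v^2>0$. By (F1), $E|Y|^{-r}\le Cv^{-r}$ for $r=1/2$ and $r=3/4$. This suffices if $|a_0|\le v$. Otherwise the inequalities of Chebyshev and H\"older give
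\[
E|Y|^{-1/2}\le|a_0/2|^{-1/2}+(Cv^{-3/4})^{2/3}(4v^2/a_0^2)^{1/3}\le C|a_0|^{-1/2}.
\]
The case $v=0$ is trivial. For a vector $Y$ and $k=1$, take an independent standard Gaussian vector $\gamma$, and let $c_\gamma=E|\gamma_1|^{-1/2}$. Then
\[
c_\gamma E\|Y\|^{-1/2}=E|\gamma^\top Y|^{-1/2}\le CE_\gamma\big(\gamma^\top E[YY^\top]\gamma\big)^{-1/4}\le Cc_\gamma(E\|Y\|^2)^{-1/4}.
\]
The last step follows by diagonalizing $E[YY^\top]$ and using the convexity of $u^{-1/4}$. For general $k$, integrate one layer. The conditional second moment is the squared norm of the coefficient vector, which is affine in each remaining layer, so induction applies. Finally, $R=\|Y\|^2/E\|Y\|^2$ satisfies $ER=1$ and $ER^{-1/4}\le C^k$. Markov's inequality for both tails gives the second assertion. $\square$

Apply Lemma 1 to the single layer at time $k$, conditionally on all the others. For $0\le k<T$ this gives
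\begin{equation}\label{split}
E\log|\Phi_{0,T}z|^2\ge E\log\sum_e\sigma_e^2(b_e^\top\Phi_{0,k}z)^2\,|\Phi_{k+1,T}b_e|^2-C .
\end{equation}
The loss $C$ does not depend on the network size. We can therefore reduce the problem to perturbations of a single link over a fixed horizon.

\head{Lemma 2 (Reduction to a Single Link)} \emph{Let $Z_{s,t}$ be a continuous function of $(c_s,\dots,c_{t-1})$ with $Z_{r,t}\le Z_{r,s}Z_{s,t}$ and $C^{s-t}\le Z_{s,t}\le C^{t-s}$. Let $\Lambda_*=\lim(2T)^{-1}\log Z_{0,T}$, and let $\|\cL\|$ and $\|Q\|$ be bounded in $n$. Suppose that for each fixed $T$, when $n$ is large, all links and all slopes satisfy
\begin{align}
\log E\|\Phi_{0,T}b_e\|^2&\le\log Z_{0,T}+C\log(T+2),\label{up}\\
E\log|\Phi_{0,T}b_e|^2&\ge\log Z_{0,T}-C\log(T+2),\label{low}
\end{align}
where \eqref{low} is required only for large $T$. Then \eqref{main} holds, including the statement for each nonzero $z_0$.}

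\emph{Proof.} Fix a large $T$ and then a large $n$. In \eqref{split} take $k=0$, and use the concavity of the logarithm with the weights $\sigma_e^2(b_e^\top z)^2/|z|^2$. By \eqref{low}, every nonzero $z\in H$ satisfies
\begin{equation}\label{drift}
E\log\frac{|\Phi_{0,T}z|^2}{|z|^2}\ge h(s_0):=\log Z_{0,T}-C\log(T+2).
\end{equation}
The function $h$ is bounded and continuous on $\R$.

Let $\mathcal F_t$ be generated by the layers before time $t$. On a fixed network, $E[|z_{t+1}|^2\mid\mathcal F_t]/|z_t|^2$ lies between two positive constants; the noise term alone gives the lower one. By Lemma 1, the increments of $\log|z_t|$ have bounded conditional second moments. Put $D_t=\log|z_{t+T}|^2-\log|z_t|^2$. The variables $D_t-E[D_t\mid\mathcal F_t]$ form $T$ interleaved sequences of martingale differences bounded in $L^2$, so their averages tend to zero almost surely. Also $\sum_{r<t}D_r=T\log|z_t|^2+o(t)$. The ergodic theorem now gives
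\begin{equation}\label{rate}
\liminf_{t\to\infty}\frac1t\log|z_t|\ge\frac1{2T}\int h\,dm\qquad\text{almost surely}.
\end{equation}
The right side tends to $\Lambda_*$ as $T\to\infty$. This proves the lower bound.

For the upper bound, write $\Phi_{0,T}=A_{0,T}+\sum_{t<T}\Phi_{t+1,T}(M_t-A_t)A_{0,t}$. The terms are orthogonal in $L^2$, so
\begin{equation}\label{first}
E\|\Phi_{0,T}z\|^2=\|A_{0,T}z\|^2+\sum_{t<T}\sum_e\sigma_e^2(b_e^\top A_{0,t}z)^2\,E\|\Phi_{t+1,T}b_e\|^2 .
\end{equation}
Put $Z^0_{s,t}=\max_{w\in\Sigma}\prod_{s\le r<t}(c_r-w)^2$ and $\bar Z_{s,t}=\max\{Z^0_{s,t},Z_{s,t}\}$. Let $T$ be a multiple of an integer $K$. We use \eqref{up} in \eqref{first}, and then the submultiplicativity of $Z^0$ and $Z$ over blocks of length $K$. This yields
\[
\limsup_n\max_{z\in H,\ \|z\|=1}E\|\Phi_{0,T}z\|^2\le(T+2)^C\,C^K\prod_{j<T/K}\bar Z_{jK,(j+1)K}.
\]
By subadditivity, $2T\chi_2$ is at most the $m$-average of the logarithm of the maximum on the left. Fatou's lemma and the limit $T\to\infty$ give $\limsup_n\chi_2\le(2K)^{-1}\int\log\bar Z_{0,K}\,dm$.

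The empirical laws of the $c_t$ converge weakly, and $(\nu,w)\mapsto\int\log|u-w|\,d\nu(u)$ is jointly upper semicontinuous for measures on a compact interval. Hence $\limsup_K(2K)^{-1}\log Z^0_{0,K}\le\max_\Sigma\Lambda$ almost surely. Since $K^{-1}\log\bar Z_{0,K}$ is bounded, letting $K\to\infty$ completes the proof. $\square$

\head{Local Geometry of Sparse Networks} The quantities in \eqref{up} and \eqref{low} depend only on a ball of radius $T+2$. Under the hypothesis of Result 1, we can complete this ball by attaching trees. So we may work on an infinite connected $d$-regular graph $\Gamma$ with at most one cycle. Put $D=d-1$.

Orient the links so that every node has exactly one outgoing link. On the tree they point towards a fixed end. Otherwise they point towards the cycle and then around it. Let $\psi e$ be the link that follows $e$; the map $\psi$ is $D$-to-one. The directed adjacency operator has norm $\sqrt D$, so the spectrum of $L$ on $\Gamma$ lies in $J$. In particular $|\cdot|$ and $\|\cdot\|$ are equivalent on $\Gamma$.

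Let $1<p\le2$ and $p'=p/(p-1)$, and put $\alpha=D^{-1/p'}$ and $\beta=D^{-1/p}$. For a nonzero real polynomial $\varphi$, define a symmetric kernel on the links by
\[
K_\varphi(e,e')=\frac{(b_e^\top\varphi(L)b_{e'})^2}{\langle\lambda\varphi^2\rangle}.
\]
The norm bound below is uniform in $\varphi$. This is why $d_0$ will not depend on the gain or on the agents.

\head{Lemma 3 (Spreading Between Links)} \emph{If $\alpha+\beta\le1$ and $\deg\varphi\le T$, then
\[
\|K_\varphi\|_{\ell^p\to\ell^p}\le\theta:=\frac{1+\alpha+\beta}2+\frac1d+\frac{C_p}{\sqrt D},\qquad \|K_\varphi1-1\|_{\ell^{p'}}\le C(T+1),
\]
where $C_p$ depends only on $p$. On the tree one can take $C_p=0$.}

\emph{Proof.} We begin with the tree. The row sums are $b_e^\top\varphi(L)^2Lb_e/\langle\lambda\varphi^2\rangle=1$. Measure the distance between links in the line graph. By symmetry, $K_\varphi=\sum_rw_rS_r$, where $w$ is a probability vector and $S_r$ averages over the links at distance $r$. For $r\ge1$ there are $2D^r$ such links. The Cauchy--Schwarz inequality gives
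\[
w_0=\langle\varphi\rangle^2/\langle\lambda\varphi^2\rangle\le\langle1/\lambda\rangle=2/d .
\]

Let $R_{ij}$ be the zero--one matrix of the relation $\psi^ie=\psi^je'$. Its row sums are $D^j$ and its column sums are $D^i$. By interpolation, its $\ell^p$ norm is at most $D^{i+j}\alpha^i\beta^j$. Call the least $(i,j)$ satisfying the relation the \emph{type} of $(e,e')$. A pair at distance $r\ge1$ has type $(r,0)$, type $(0,r)$, or type $(i,j)$ with $i,j\ge1$ and $i+j=r+1$. Since $\alpha\beta=1/D$,
\[
\|S_r\|_{\ell^p\to\ell^p}\le\frac12\Big(\alpha^r+\beta^r+\sum_{i+j=r-1}\alpha^i\beta^j\Big)\le\frac{(\alpha+\beta)^r+(\alpha+\beta)^{r-1}}2\le\frac{1+\alpha+\beta}2 .
\]
Together with $w_0\le2/d$, this proves the lemma on the tree.

Now let $\Gamma$ have a cycle of length $l\ge3$. Lift the orientation to the covering tree and fix a lift of $e$. Then $b_e^\top\varphi(L)b_{e'}$ is the sum of the tree values over the lifts of $e'$. The covering group translates along the lifted cycle. Hence the values of $j-i$ for the types of distinct lifts differ by nonzero multiples of $l$. A lift of type $(i,j)$ forces $R_{ij}(e,e')=1$ on $\Gamma$, where $R_{ij}$ has the same row and column sums as before.

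Square the sum over lifts. The diagonal terms form a kernel with row sums $1$, and the preceding norm bound applies to it. The tree kernel is at most $D^{1-i-j}$ on pairs of type $(i,j)$. So the cross terms are bounded in absolute value by
\begin{equation}\label{cross}
\sum D^{1-(i+j+i'+j')/2}\,R_{ij}(e,e')R_{i'j'}(e,e').
\end{equation}
Here all indices are at most $T+1$, and $(j-i)-(j'-i')$ is a nonzero multiple of $l$. The product of indicators has row sums at most $D^{\min(j,j')}$ and column sums at most $D^{\min(i,i')}$. Each term of \eqref{cross} therefore has $\ell^p$ norm at most
\[
D^{1-(|i-i'|+|j-j'|)/2}\,\alpha^{\min(i,i')}\beta^{\min(j,j')}.
\]
Because $|i-i'|+|j-j'|\ge3$, these bounds sum to at most $C_pD^{-1/2}$.

For the row sums, let $u$ be the least integer such that $\psi^ue$ is on the cycle. A nonzero term with $j'\ge j$ has $\psi^{i+j'-j}e=\psi^{i'}e$. The two exponents differ by at least $l$, so both are at least $u$. Hence $r=i+i'+j'-j\ge2u+l$, and the term has row sum at most $D^{1-r/2}$. The row sum of \eqref{cross} at $e$ is thus at most
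\[
2(T+2)\sum_{r\ge2u+l}(r+1)^2D^{1-r/2}\le C(T+1)D^{-(2u+l)/3}.
\]
At most $lD^u$ links have a given value of $u$, and $p'\ge2$. The second bound follows, uniformly in $l$. $\square$

\head{Choice of the Degree} Take $q=2p$ in (F2). Since $\kappa\to1$ as $p\downarrow1$, we can fix $p$ with $\kappa\le3/2$. Since $\theta\to1/2$ as $d\to\infty$, there is then a $d_0$ such that
\begin{equation}\label{d0}
\alpha+\beta\le1\quad\text{and}\quad\kappa\theta<1\qquad\text{for all }d\ge d_0 .
\end{equation}
When the girth tends to infinity, only the tree occurs, and we take $p'=20$. For Gaussian $\eta$ and $d\ge150$, we have $\kappa=21/19$ and $\theta<0.901$. For $E\eta^4\le3$ and $d\ge1000$, H\"older's inequality gives $\kappa\le3^{1/20}\cdot21/19<1.168$, while $\theta<0.856$. In both cases \eqref{d0} holds.

\head{Moment Estimates} Let $T\ge1$, and put $y_{s,t}=\langle\cT_{c_s}\cdots\cT_{c_{t-1}}\lambda\rangle$ for $0\le s\le t\le T$. By Markov's inequality for derivatives, a polynomial $P\ge0$ on $J$ of degree at most $2T+1$ is at least half its maximum on an interval of length $cT^{-2}$. The weight in \eqref{Tc} gives this interval mass at least $cT^{-3}$. Since $\lambda$ is bounded above and below on $J$, we obtain
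\begin{equation}\label{nik}
\max_JP\le CT^3\langle P\rangle,\qquad cT^{-3}Z_{s,t}\le y_{s,t}\le CZ_{s,t}.
\end{equation}

Expanding the product of the $M_s$ gives
\begin{equation}\label{chaos}
b_e^\top\Phi_{0,t}b_{e_0}=\sum_{r\ge0}\ \sum_{0\le t_1<\dots<t_r<t}\ \sum_{e_1,\dots,e_r}(-\sigma)^r\prod_{i=1}^r\eta_{e_i,t_i}\prod_{i=0}^rb_{e_{i+1}}^\top\varphi_i(L)b_{e_i}.
\end{equation}
Here $e_{r+1}=e$, $t_0=-1$, $t_{r+1}=t$, and $\varphi_i(\lambda)=\prod_{t_i<s<t_{i+1}}(c_s-g\lambda)$. The monomials are distinct and multilinear. For a set of times $\mathbf t=\{t_1,\dots,t_r\}$, put $W_{\mathbf t}=\sigma^{2r}\prod_i\langle\lambda\varphi_i^2\rangle$ and $K_{\mathbf t}=K_{\varphi_r}\cdots K_{\varphi_0}$. Expanding \eqref{Tc} shows that $\sum_{\mathbf t}W_{\mathbf t}=y_{0,t}$. Keeping only the sets that contain a given time $t<T$ shows that
\begin{equation}\label{super}
\sigma^2y_{0,t}\,y_{t+1,T}\le y_{0,T}.
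\end{equation}

Let $\omega$ be a finitely supported probability vector on the links. Lemma 3 gives $\|K_{\mathbf t}\omega\|_p\le\theta^{r+1}\|\omega\|_p$. By H\"older's inequality, the factor $K_{\varphi_i}$ changes the total mass by at most $CT\theta^i\|\omega\|_p$. Hence $\|K_{\mathbf t}\omega\|_1=1+O(T\|\omega\|_p)$.

Let $Y_t$ be the matrix with columns $\sqrt{\omega_{e_0}}\,\Phi_{0,t}b_{e_0}$, and let $v_{t,e}=Y_t^\top b_e$. Orthogonality in \eqref{chaos} gives $E\|v_{t,e}\|^2=\sum_{\mathbf t}W_{\mathbf t}(K_{\mathbf t}\omega)(e)$. Minkowski's inequality and (F2) give $(E\|v_{t,e}\|^{2p})^{1/p}\le\sum_{\mathbf t}\kappa^rW_{\mathbf t}(K_{\mathbf t}\omega)(e)$. Taking the $\ell^1$ and $\ell^p$ norms in $e$ and using \eqref{d0}, we find
\begin{equation}\label{mom}
\sum_eE\|v_{t,e}\|^2=y_{0,t}\big(1+O(T\|\omega\|_p)\big),\qquad \Big(\sum_eE\|v_{t,e}\|^{2p}\Big)^{1/p}\le y_{0,t}\|\omega\|_p .
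\end{equation}

Put $P_t=E[\Phi_{t,T}^\top L\Phi_{t,T}]$. For a point mass $\omega$, the first estimate gives $b_e^\top P_tb_e\le CTy_{t,T}$. With \eqref{nik}, this proves \eqref{up}. The decomposition used in \eqref{first} also gives
\[
P_t\preceq CT\Big(A_{t,T}^2L+\sigma^2\sum_{s=t}^{T-1}y_{s+1,T}A_{t,s}^2L\Big)=CT\,(\cT_{c_t}\cdots\cT_{c_{T-1}}\lambda)(L).
\]
By \eqref{nik}, it follows that
\begin{equation}\label{Pt}
\|P_t\|\le CT^4y_{t,T}.
\end{equation}

\head{Lemma 4 (Self-Averaging)} \emph{Let $X=\tr(Y_T^\top LY_T)=\sigma^{-2}\sum_e\omega_e|\Phi_{0,T}b_e|^2$ and $y=y_{0,T}$. If $T$ is large and $\|\omega\|_p\le T^{-10}$, then}
\[
\|X-y\|_p\le CT^{-2}y,\qquad E\log X\ge\log y-C .
\]

\emph{Proof.} We have $E[X\mid\mathcal F_t]=\tr(Y_t^\top P_tY_t)$ and $Y_{t+1}=A_tY_t-\sigma\sum_e\eta_{e,t}b_ev_{t,e}^\top$. Reveal the finitely many relevant variables one at a time, layer by layer. The martingale increment of $X$ at $\eta_{e,t}$ is
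\[
\Delta_{t,e}=-2\sigma\eta_{e,t}\,v_{t,e}^\top u_{t,e}+\sigma^2(\eta_{e,t}^2-1)(b_e^\top P_{t+1}b_e)\|v_{t,e}\|^2 ,
\]
where $u_{t,e}$ is the conditional expectation of $Y_{t+1}^\top P_{t+1}b_e$ given the variables already revealed. Jensen's inequality and $\|L\|\le2d$ give
\[
\sum_eE\|u_{t,e}\|^{2p}\le E\big(\tr Y_{t+1}^\top P_{t+1}LP_{t+1}Y_{t+1}\big)^p\le(2d\|P_{t+1}\|)^p\,EX^p .
\]
By \eqref{super}, \eqref{mom} and \eqref{Pt},
\[
\|P_{t+1}\|^p\sum_eE\|v_{t,e}\|^{2p}\le(CT^{-6}y)^p .
\]
Now (F3) and the Cauchy--Schwarz inequality yield
\[
E|X-EX|^p\le CT\Big[\big(T^{-6}y\|X\|_p\big)^{p/2}+\big(T^{-6}y\big)^p\Big].
\]
Hence $\|X-EX\|_p\le CT^{-2}(y+\|X\|_p)$. The norm $\|X\|_p$ is finite, and $EX=y(1+O(T^{-9}))$ by \eqref{mom}. The first assertion follows for large $T$.

The event $X<y/2$ therefore has probability at most $CT^{-2}$. Lemma 1 gives $\|\log(X/y)\|_2\le CT$. By the Cauchy--Schwarz inequality, this event contributes at least $-C$ to $E\log(X/y)$. $\square$

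\head{Proof of Result 1} It remains to prove \eqref{low}. We spend a logarithmic number of steps on spreading the initial perturbation. Let $k=\lceil10p'\log_DT\rceil$ and $S=\psi^{-(k+1)}(e)$. Then $|S|=D^{k+1}$, and the uniform distribution $\omega$ on $S$ satisfies $\|\omega\|_p\le T^{-10}$.

For $e'\in S$, the directed path from $e'$ to $e$ contributes a monomial with coefficient $\pm\sigma^k$ to $b_{e'}^\top\Phi_{0,k}b_e$. This variable thus has second moment at least $\sigma^{2k}$. By Lemma 1,
\[
E\max_{e'\in S}|b_{e'}^\top\Phi_{0,k}b_e|^{-1/2}\le|S|C^k,\qquad\text{so}\qquad E\log\min_{e'\in S}(b_{e'}^\top\Phi_{0,k}b_e)^2\ge-Ck .
\]
Restrict the sum in \eqref{split} to $S$, and apply Lemma 4 between the times $k+1$ and $T$. By \eqref{nik} and $Z_{0,T}\le C^{k+1}Z_{k+1,T}$,
\[
E\log|\Phi_{0,T}b_e|^2\ge\log y_{k+1,T}-Ck\ge\log Z_{0,T}-C\log T .
\]
Lemma 2 now gives \eqref{main}.

Fix $R$ and $\varepsilon>0$. With probability tending to one, a random $d$-regular graph has at most one cycle in each ball of radius $R$ \cite{LS}, and all eigenvalues of $L|_H$ lie within $\varepsilon$ of $J$ \cite{Friedman}. So we may take $\Sigma=gJ$. For $P\ge0$ we have $\cT_cP\ge(c-g\lambda)^2P$, which implies $\max_{gJ}\Lambda\le\Lambda_d$. The two ends of \eqref{main} then agree. $\square$

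\head{Proof of the Exact Synchronization Margin} The quantity $Z_{0,T}$ is a maximum of polynomials in $\sigma^2$ with nonnegative coefficients, and $Z_{0,T}\ge(c\sigma^2)^T$ with $c$ depending only on $d$. Thus $\Lambda_d$ is convex and nondecreasing in $\log\sigma$, and it tends to infinity with $\sigma$.

Also $\Lambda_d=\inf_T(2T)^{-1}\int\log Z_{0,T}\,dm$. As $\sigma\downarrow0$, $Z_{0,T}$ decreases to a limit that is at most $Z^0_{0,T}$. Nominal stability and the last step of Lemma 2 therefore make $\Lambda_d$ negative for small $\sigma$. So the zero exists and is unique, and \eqref{main} gives the signs.

For constant slope, $e^{2\Lambda_d}$ is the spectral radius of $\cT_a$. This operator is a positive rank-one perturbation of multiplication by $(a-g\lambda)^2$, and $\max_J(a-g\lambda)^2<1$. A number $r\ge1$ lies in its spectrum exactly when $\sigma^2\langle\lambda/(r-(a-g\lambda)^2)\rangle=1$. Setting $r=1$ gives \eqref{sc}. $\square$

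\head{Proof of Result 2} We apply Lemma 2 with $Z_{s,t}=\prod_{s\le r<t}[(c_r-\bar\mu)^2+2\bar\sigma^2]$. Fix $T$. All limits below are taken as $n\to\infty$ along arbitrary choices of links and slopes, so they are uniform in those choices. Let $R$ denote either $\cL-\bar\mu I$ or $Q-\bar\sigma^2I$. These matrices are bounded in norm, and their columns tend to zero uniformly in Euclidean norm.

The numbers $q_t(e)=E\|\Phi_{t,T}b_e\|^2$ therefore satisfy
\[
q_t(e)=(c_t-\bar\mu)^2q_{t+1}(e)+\sum_{e'}\sigma_{e'}^2(b_e^\top b_{e'})^2q_{t+1}(e')+o(1).
\]
The coefficients in the sum add up to $2\bar\sigma^2+o(1)$. Hence $q_0(e)=2Z_{0,T}+o(1)$, which proves \eqref{up}.

Call a sequence of random vectors $z$ \emph{flat} if $\|z\|$ is bounded in probability, and if $\|z\|_\infty$ and $\|Rz\|$ tend to zero in probability for both choices of $R$. A flat vector satisfies $|z|^2=\bar\sigma^2\|z\|^2+o(1)$.

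Let $z$ be flat and independent of the layer at time $t$. Put $\xi=\sum_e\sigma_e\eta_{e,t}(b_e^\top z)b_e$ and $v_i=\sum_{e\ni i}\sigma_e^2(b_e^\top z)^2$. Then $\sum_iv_i=2|z|^2$ and $\max_iv_i\le C\|z\|_\infty^2$. Conditionally on $z$, we have $E\|\xi\|^2=2|z|^2$, and
\[
\operatorname{Var}\|\xi\|^2+E\sum_i\xi_i^4\le C\sum_iv_i^2,\qquad
E(z^\top\xi)^2\le4\|z\|_\infty^2|z|^2,\qquad
E\|R\xi\|^2\le|z|^2\max_e\|Rb_e\|^2 .
\]
All three bounds tend to zero. So $M_tz=(c_t-\bar\mu)z-\xi+o(1)$ is again flat, and in probability
\begin{equation}\label{flat}
\|M_tz\|^2=[(c_t-\bar\mu)^2+2\bar\sigma^2]\,\|z\|^2+o(1).
\end{equation}

The vector $b_e$ is not flat, but one layer of noise gives it a flat component. Let $i$ be an end of $e$, and orient the links at $i$ away from it. Let $(\gamma_{e'})_{e'\ni i}$ be an independent standard Gaussian vector, projected onto the orthogonal complement of $(\sigma_{e'})_{e'\ni i}$. Put $z=\sum_{e'\ni i}\sigma_{e'}\gamma_{e'}b_{e'}$. Then $z_i=0$, the other nonzero coordinates are $\pm\sigma_{e'}\gamma_{e'}$, and $E_\gamma zz^\top\preceq\sum_{e'\ni i}\sigma_{e'}^2b_{e'}b_{e'}^\top$. Hence $z$ is flat and $\|z\|^2\to\bar\sigma^2$. Iterating \eqref{flat}, we obtain
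\[
X:=\sum_{e'\ni i}\sigma_{e'}^2|\Phi_{1,T}b_{e'}|^2\ge E_\gamma|\Phi_{1,T}z|^2\ge\bar\sigma^4Z_{1,T}-o(1)
\]
in probability. In particular $EX$ is bounded below, so Lemma 1 bounds the negative part of $\log X$ in $L^2$. It follows that $E\log X\ge\log(\bar\sigma^4Z_{1,T})-o(1)$. Now \eqref{split} with $k=0$ proves \eqref{low}. $\square$

\head{Proof of Result 3} (i) Choose $T$ with $\int h\,dm>0$, and fix a network on which \eqref{drift} holds. Put $z_t=x_t-\bar x_t\one$. Given $\mathcal F_t$, the vector $z_{t+1}$ is affine in the new layer. Its noise term is that of the linearized equation, and its mean has norm at most $C\|z_t\|$. As in Lemma 2, $z_t\ne0$ almost surely, and the increments of $\log|z_t|$ have bounded conditional second moments.

Let $\Phi$ be the linearized product over $T$ steps along the $f$-orbit of $\bar x_t$. By the uniform continuity of $f'$, we have $z_{t+T}=\Phi z_t+o(\|z_t\|)$ as $z_t\to0$, uniformly in $\bar x_t$ and for bounded values of the noise. Both $\log(|z_{t+T}|/|z_t|)$ and $\log(|\Phi z_t|/|z_t|)$ are conditionally bounded in $L^2$, so their difference tends to zero in conditional mean. Thus $E[D_t\mid\mathcal F_t]\ge h(\bar x_t)-o(1)$ as $z_t\to0$. On the event in (i), the argument for \eqref{rate} shows that $|z_t|$ grows exponentially, almost surely. The event must therefore have probability zero.

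(ii) For large $n$ we have $\chi_2<0$. Also $M_t\one=c_t\one$ and $\Lambda(0)<0$. Hence some multiple $T$ of the period satisfies $E\|\Phi_{0,T}x\|^2\le\|x\|^2/4$ on $\R^N$. The nonlinear $T$-step map has a square integrable Lipschitz constant. By dominated convergence, $E\|x_T-s_0\one\|^2\le\|x_0-s_0\one\|^2/2$ on a ball of some radius $r$ about $s_0\one$.

So $2^j\|x_{jT}-s_0\one\|^2$, stopped on leaving this ball, is a nonnegative supermartingale. The exit probability is at most $\|x_0-s_0\one\|^2/r^2$, and without an exit the convergence is exponential along the times $jT$. The one-step Lipschitz constants grow subexponentially almost surely, which gives convergence at the remaining times. $\square$

\head{Proof of the Global Criterion} The map $x\mapsto f(x)-(a-\delta^{-1})x$ has Lipschitz constant $\delta^{-1}$. Identical links give $\|Q\|=(\sigma^2/g)\|\cL\|\to\bar\sigma^2$. Hence the nonlinear error satisfies $E[\|z_{t+1}\|^2\mid\mathcal F_t]\le(\beta_*+o(1))\|z_t\|^2$, which settles the case $\beta_*<1$. One of the two linear agents with slopes $a$ and $a-2/\delta$ has $\Lambda_*=\frac12\log\beta_*$. Result 2 for that agent settles the case $\beta_*>1$. $\square$

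\head{Proof of Result 4} We first work on the infinite chain. Put $A=aI-gL$, and let $\delta_0$ be the unit vector at the origin. A link $e$ has a length in $\{1,\dots,k\}$ and a left end $x(e)$. For a link $e$ of length $i$, define the $k\times k$ matrix
\[
\hat K(r,h)_{ij}=\sum_{\tau\ge1}\ \sum_{e'\text{ of length }j}\exp\big(-r\tau+h(x(e')-x(e))\big)\,(b_e^\top A^{\tau-1}b_{e'})^2 .
\]
Its entries are positive. They are analytic near $(0,0)$, because $A$ has finite range and $\|A\|<1$. The Perron root $\varrho(r,h)$ is analytic and has $\partial_r\varrho<0$. It is even in $h$, since $\hat K(r,-h)=\hat K(r,h)^\top$. Define $\sigma_1^2=1/\varrho(0,0)$.

As in \eqref{chaos}, $E\|\Phi_{0,T}\delta_0\|^2$ is a sum of nonnegative weights over sequences $(e_i,t_i)$ of at most $T$ terms. The steps between consecutive terms have generating matrix $\sigma^2\hat K$, and the two end segments have convergent generating functions. Suppose that $(r,h)$ is small and that $\sigma^2\varrho(r,h)$ and $\sigma^2\varrho(r,0)$ are at most $1$. The powers of the two matrices are then uniformly bounded. So for each $i$, the sum of the weights multiplied by $\exp(hx(e_i))$ is at most $CT\exp(rT)$, and so is the sum of the weights themselves.

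Take $\sigma=\sigma_1$ and a small $\varepsilon>0$. Let $\tilde P$ be the law obtained by lowering the variance of $\eta_{e,t}$ to $1-\varepsilon T^{-2/3}$ for $|x(e)|\le T^{2/3}$ and $t<T$. There are $O(T^{5/3})$ such variables, so a Gaussian integral gives
\[
\tilde E(dP/d\tilde P)^2\le\exp(C\varepsilon^2T^{1/3}).
\]
For sequences that stay in this box, use the bound above with the lowered variance, $h=0$ and $r=-c\varepsilon T^{-2/3}$. For the others, use $h=\pm\varepsilon T^{-1/3}$ and $r=Ch^2$. This gives
\[
\tilde E\|\Phi_{0,T}\delta_0\|^2\le CT\exp(-c\varepsilon T^{1/3})+CT^2\exp\big((C\varepsilon^2-\varepsilon)T^{1/3}\big).
\]
The vector $\Phi_{0,T}\delta_0$ has at most $2kT+1$ nonzero coordinates. For small $\varepsilon$, the Cauchy--Schwarz inequality therefore shows that $E\|\Phi_{0,T}\delta_0\|_{\ell^1}\to0$.

Fix a $T$ for which this expectation is below $1/2$. By continuity it stays below $1/2$ for $\sigma$ in some interval $[\sigma_1,\sigma_2]$, and it has the same value on every large ring. Independence of the time blocks gives $E\|\Phi_{0,jT}z\|_{\ell^1}\le2^{-j}\|z\|_{\ell^1}$. Hence $\chi\le-(\log2)/T$.

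If $\sigma>\sigma_1$, then $\sigma^2\varrho(r,0)>1$ for some $r>0$. The series $\sum_T\exp(-rT)E\|\Phi_{0,T}\delta_0\|^2$ then diverges, so $E\|\Phi_{0,T'}\delta_0\|^2>2$ for some $T'$. On a ring, the map $P\mapsto E[M_0PM_0]$ on symmetric operators of $H$ is self-adjoint for the trace inner product and has spectral radius $\exp(2\chi_2)$. Testing its power $T'$ on the identity gives, for large $N$,
\[
\exp(2T'\chi_2)\ge\frac{N\,E\|\Phi_{0,T'}\delta_0\|^2-a^{2T'}}{N-1}>2 .\qquad\square
\]

\end{document}
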